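# First-Order Queries over the Skolem Chase of Selection-Based Sticky Datalog± Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertossi and Milani introduced the classes $\mathit{sch}(\mathcal S)$ of Datalog± programs whose chase is sticky outside the finite positions returned by a selection function $\mathcal S$. They proved that conjunctive query answering is decidable when $\mathcal S$ is computable. They also proved it tractable in data complexity when $\mathcal S$ is computable in polynomial time and the selected positions receive polynomially many values. We extend both statements to *all first-order queries*, evaluated on the possibly infinite chase. The chase used for the classes and for evaluation is either the Skolem or the oblivious one. On conjunctive queries this evaluation returns the certain answers. In particular, every fixed first-order query can be evaluated in polynomial time on the Skolem chase of a fixed sticky, weakly-sticky or jointly-weakly-sticky program. The proof replaces each quantifier by polynomially many test terms. Already for sticky programs, the combined complexity is non-elementary, and decidability fails for monadic Datalog queries and for arbitrary restricted chase sequences.

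## 1. Introduction

In ontology-based data access, a database $D$ is queried through a set $\mathcal P$ of rules that describe the data missing from it. In Datalog±, rules may invent null values, and the *chase* applies them until they all hold. The result is often infinite. It serves as the intended model of $\mathcal P\cup D$, and evaluating a conjunctive query (CQ) on it yields the certain answers.

*Stickiness* is one of the main conditions that make CQs decidable over an infinite chase [3]. It requires a value used in a join to be kept in all atoms derived from that join. Bertossi and Milani [2] exempt the joins that involve a position chosen by a *selection function* $\mathcal S$, which may only choose positions that receive finitely many values. The resulting classes $\mathit{sch}(\mathcal S)$ cover the sticky, weakly-sticky (WS) and jointly-weakly-sticky (JWS) programs. Their Theorem 4.1 says that CQ answering for $\mathit{sch}(\mathcal S)$ is:

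- decidable, if $\mathcal S$ is computable;
- tractable, if $\mathcal S$ is tractable and the selected positions receive polynomially many values;
- tractable, in particular, for the selection functions behind WS and JWS.

Many natural questions about the intended model need negation, inequality or universal quantification.

**Example 1.1.** Let $D$ contain a directed graph in predicate $\mathit{Link}$, and the fact $\mathit{Trip}(o,a)$. Consider the rules

$$\mathit{Trip}(t,u),\ \mathit{Link}(u,v)\to\exists t'\,\mathit{Ext}(t,v,t'),\qquad \mathit{Ext}(t,v,t')\to \mathit{Trip}(t',v).$$

This program is WS. Its Skolem chase has one null for each non-empty walk from $a$. The first-order (FO) query

$$\mathcal Q(v):\ \exists t\,\big(\mathit{Trip}(t,v)\wedge\forall t'(\mathit{Trip}(t',v)\to t'=t)\big)$$

asks for the nodes reached by exactly one walk. ∎

The algorithms for CQs evaluate the query on a finite portion of the chase. This cannot work for FO queries.

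**Example 1.2.** Take the sticky rule $R(x,y)\to\exists z\,R(y,z)$ and $D=\{R(a,b)\}$. The sentence "$R$ is a total injective function that is not onto" is true in the chase, and false in every finite instance. ∎

We show that all three conclusions nevertheless hold for FO queries. Throughout, rules have one head atom, programs have no constraints, and the chase is the Skolem or the oblivious one. Our results are as follows.

**(A)** If $\mathcal S$ is computable, then evaluating FO queries on the chase of programs in $\mathit{sch}(\mathcal S)$ is decidable.

**(B)** For fixed rules and a fixed query, and given the selected positions, evaluation takes time polynomial in $|D|$ and in the number of values in those positions.

**(C)** That number is polynomial in $|D|$ for *every* syntactic selection function. Hence FO queries have polynomial data complexity on the Skolem chase of sticky, WS and JWS programs.

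**(D)** For sticky programs, no algorithm is elementary in the size of the query. Decidability is lost if queries may use monadic recursion, or if the chase is an arbitrary fair restricted chase.

Items (A)–(C) form Theorem 5.1, and (D) is Proposition 2. We evaluate FO queries on the chase because their certain answers are undecidable even without rules. The choice of chase matters, since different universal models can disagree on queries with negation [5]. The Skolem chase is the least Herbrand model of the Skolemized rules, and does not depend on the order of rule applications.

To our knowledge, (A) is new even for sticky programs. Deterministic CQ algorithms for WS and JWS appear in [13, 2]. Alviano and Pieris [1] study CQ answering for sticky rules with default negation, and Ostropolski-Nalewaja and Rudolph [15] decide regular path queries under sticky rules. These extensions go in other directions and do not allow arbitrary quantifier alternation in queries. On the logical side, Mal'cev [11] proved that the FO theory of a term algebra is decidable, and Comon and Delor [4] added regular sets of terms. A term algebra is the chase of a sticky program without joins (Section 6). The chases treated here also have relations of higher arity defined by recursive rules with joins, and they depend on a database.

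We use several known ideas. The placeholder $\star$ comes from proof-tree schemas [3, 2], and fixing nulls one round at a time follows chase resumption [10, 13, 2]. Our pruning test is a sunflower argument [6] for representative families [14]. Replacing quantifiers by test terms is a classical method [8, 18]. The new steps are a way to replace a null while keeping a large set of terms pairwise distinct (Lemma 5), and test terms that work for all values of the free variables at once (Lemmas 7 and 8).

Section 2 gives the background. Section 3 reformulates stickiness in terms of values. Section 4 presents a pruned chase that respects inequalities, and Section 5 contains the algorithm and the main theorem. Section 6 proves the limits in (D).

## 2. Preliminaries and Background

### 2.1. Programs, the Chase and Queries

A *rule* has the form $C_1,\dots,C_k\to\exists\bar z\,C$, where the $C_i$ and $C$ are function-free atoms that may contain constants. It is a *Datalog rule* if $\bar z$ is empty. Its *frontier* consists of the body variables that occur in the head. A *join variable* is one that occurs more than once in the body. A *program* $\mathcal P\cup D$ consists of finitely many rules and a finite set of facts over constants.

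The *key* $\bar k$ of a rule is its frontier for the Skolem chase, and the tuple of all its body variables for the oblivious chase. We fix one of the two conventions. Replace every existential variable by a term $f(\bar k)$, with $f$ a new function symbol. Then $\mathit{chase}(\mathcal P,D)$ is the least Herbrand model of the resulting program, and its terms other than constants are the *nulls*.

A *chase sequence* produces this model by applying rules fairly, adding one new atom at each step. An atom is *derived from* the body atoms of its step and, transitively, from the atoms they are derived from.

From now on, "the constants" are those of the program and the query, and we assume there is at least one. The *values* are the constants and the nulls of the chase, and $U$ denotes the set of values. FO queries are evaluated on the chase with domain $U$, reading equality as identity. Their answers are tuples of constants. For a CQ these are the certain answers, because the chase is a universal model [7, 12].

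### 2.2. Program Classes

A *selection function* $\mathcal S$ maps $\mathcal P\cup D$ to a set of predicate positions, each of which receives finitely many values in the chase. It is *syntactic* if it is computable and does not depend on $D$.

**Definition 1** (cf. [2]). A program is in $\mathit{sch}(\mathcal S)$ if it has a chase sequence with the following property. Suppose a step adds $A$ and assigns a null to a join variable that has no body occurrence in a selected position. Then that null is an entry of $A$ and of every atom derived from $A$. ∎

In [2] this is also required of constants, so our condition is slightly weaker. The semantic classes depend on the chase variant, and we always read them with the variant fixed above.

The syntactic classes are defined by marking body variables. A variable is marked if it is missing from the head of its rule, or if it occurs in the head at a position where some rule body has a marked variable. Every marked join variable must occur in a selected position. Three selection functions are of interest:

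- $\mathcal S^\bot$ selects nothing, and gives the sticky programs.
- $\mathcal S^{\mathit{rank}}$ selects the positions of finite rank in the dependency graph [7], and gives WS.
- $\mathcal S^\exists$ selects the positions of finite rank in the existential dependency graph [9, 2], and gives JWS.

For the Skolem chase all three are syntactic selection functions, since a finite rank bounds the nesting depth of the terms in a position. Programs in these classes belong to the corresponding $\mathit{sch}(\mathcal S)$ for every $D$ [2, Proposition 2]. Indeed, a null assigned to an unmarked variable is copied to a position from which only unmarked variables can read it.

### 2.3. A Normal Form

We replace each rule with key $\bar k$ and existential variables $z_1,\dots,z_m$, where $m\ge1$, by

$$\mathit{body}\to H_0(\bar k),\qquad H_{j-1}(\bar u)\to H_j(\bar u,f_j(\bar u))\quad(1\le j\le m),\qquad H_m(\bar k,z_1,\dots,z_m)\to\mathit{head}.$$

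The $H_j$ and $f_j$ are new symbols, and $\bar u$ is a tuple of distinct variables. For $f=f_j$ we write $T_f$ for $H_{j-1}$ and $G_f$ for $H_j$. The middle rules are called *creation rules*, and all other rules are now Datalog rules.

Let $M$ be the least Herbrand model of the new program. On the original predicates it is the chase, up to a renaming of nulls, and we identify the values of the two. The set $U$ is closed under subterms, and

$$f(\bar t)\in U\iff T_f(\bar t)\in M\iff G_f(\bar t,f(\bar t))\in M.\tag{1}$$

We call $G_f(\bar t,f(\bar t))$ the *birth atom* of $f(\bar t)$. The *root* of this term is $f$, and its *arguments* are the $t_i$. A constant is its own root. We let $r\ge1$ bound all arities in the normal form.

Terms are stored as directed acyclic graphs with shared subterms. "Polynomial" always refers to fixed rules and a fixed query, and to this representation. All constructions are also effective in the rules and the query.

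## 3. Stickiness Modulo a Set of Values

### 3.1. Bases

A *proof tree* for an atom of $M$ has that atom at its root, facts of $D$ at its leaves, and a rule instance at each inner node. A value is *joined* at a node if a join variable takes it there.

**Definition 2.** Let $B$ be a finite set of values containing the constants. A proof tree is *$B$-sticky* if every value outside $B$ that is joined at a node is an entry of all atoms from that node up to the root. The set $B$ is a *base* if every atom of $M$ has a $B$-sticky proof tree. ∎

Subtrees of $B$-sticky trees are $B$-sticky. Let $F$ consist of the constants and the values that occur in selected positions of the chase.

**Lemma 1.** Let $\mathcal P\cup D\in\mathit{sch}(\mathcal S)$.

(a) $F$ is a base.

(b) If $B\subsetneq F$ contains the constants, then some atom with a $B$-sticky proof tree has an entry outside $B$ in a selected position.

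*Proof:* Take the chase sequence of Definition 1 and an atom $A$ of the chase. Unfold the steps leading to $A$ into a proof tree, expanding each existential step into its chain $H_0,\dots,H_m$.

Suppose $B$ contains the constants and all values in selected positions of atoms added before $A$. A joined value outside $B$ is then a null taken by a variable with no selected occurrence. By Definition 1, it is an entry of all atoms over original predicates from its step up to $A$.

It is also an entry of the auxiliary atoms on this path. An existential step that adds a new atom creates fresh nulls, so any older null in that atom is the value of a frontier variable, and hence part of the key. Thus the tree is $B$-sticky.

For (a), take $B=F$, and note that each auxiliary atom of $M$ occurs in the tree of the corresponding head atom. For (b), let $A$ be the first atom with an entry outside $B$ in a selected position. ∎

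### 3.2. Goals and Derivations

Fix a finite set $B$ of values containing the constants. It need not be a base.

A *goal* is an atom whose entries are non-variable terms or the placeholder $\star$. These terms may contain variables. We write $\mathit{ent}(g)$ for the set of entries of $g$ other than $\star$. An atom *matches* $g$ if it agrees with $g$ wherever $g$ has no $\star$. For an atom $A$ and a set $Y$, the goal $A|Y$ is obtained by replacing the entries outside $Y$ by $\star$.

**Definition 3.** A *derivation* for a goal $g$ is a finite tree of goals with root $g$. It has a *result*, which is an atom matching $g$, and is built by the following steps.

- **(D1)** If a fact $A\in D$ matches $g$, then $g$ may be a leaf with result $A$.
- **(D2)** If $g=G_f(\bar g,f(\bar t))$ and $G_f(\bar t,f(\bar t))$ matches $g$, then $g$ may be a leaf with this atom as result.
- **(D3)** The goal $G_f(\bar g,\star)$ may have the single child $T_f(\bar g)$. If the child has result $T_f(\bar t)$, then the result is $G_f(\bar t,f(\bar t))$.
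- **(D4)** Let $C_1,\dots,C_k\to C$ be a Datalog rule. Let $\alpha$ map its variables into $B\cup\mathit{ent}(g)\cup\{\star\}$, with $\alpha(C)=g$ and with no join variable mapped to $\star$. Then $g$ may have the children $\alpha(C_i)$. Their results have the form $\theta(C_i)$ for a unique assignment $\theta$, and the result is $\theta(C)$.

$\mathit{Der}(g)$ denotes the set of results of derivations for $g$. ∎

The assignment in (D4) exists because a variable mapped to $\star$ occurs only once in the body. All goals in a derivation for $g$ have their entries in $B\cup\mathit{ent}(g)\cup\{\star\}$.

**Lemma 2.** Let $Y\supseteq B$ be a set of ground terms.

(a) If $\mathit{ent}(g)\subseteq U$, then $\mathit{Der}(g)\subseteq M$.

(b) If $A$ has a $B$-sticky proof tree whose joined values lie in $Y$, then $A\in\mathit{Der}(A|Y)$.

(c) If $A\in\mathit{Der}(g)$ and $\mathit{ent}(g)\subseteq Y$, then $A\in\mathit{Der}(A|Y)$.

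*Proof:* Part (a) follows by induction on the derivation, using (1) for (D2).

We prove (b) and (c) by the same induction, on the proof tree and on the derivation, respectively. Put $Y'=B\cup(Y\cap\mathit{ent}(A))$, so that $A|Y'=A|Y$. The hypothesis still holds with $Y'$ in place of $Y$. In (b) this is due to stickiness, and in (c) to the fact that $A$ matches $g$.

If $A\in D$, use (D1). If $A=G_f(\bar t,t)$ with $t\in Y$, use (D2). If $A=G_f(\bar t,t)$ with $t\notin Y$, the last step is a creation step. Apply the induction hypothesis to $T_f(\bar t)$ and use (D3).

Otherwise the last step applies a Datalog rule with an assignment $\theta$. Set $\alpha(x)=\theta(x)$ if $\theta(x)\in Y'$, and $\alpha(x)=\star$ otherwise. Join variables take values in $Y'$, and $\alpha(C_i)=\theta(C_i)|Y'$. The induction hypothesis and (D4) finish the proof. ∎

For a null $t=f(\bar t)$, let $\gamma_Y(t)$ be the goal $G_f(\bar t|Y,\star)$. We say that $t$ is *supported by $Y$* if its birth atom belongs to $\mathit{Der}(\gamma_Y(t))$. Equivalently, $T_f(\bar t)\in\mathit{Der}(T_f(\bar t)|Y)$.

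**Corollary 1.**

(a) If $A$ has a $B$-sticky proof tree and $Y\supseteq B\cup\mathit{ent}(A)$, then $A\in\mathit{Der}(A)$, and every null entry of $A$ is supported by $Y$.

(b) If $B$ is a base and all arguments of a null $t$ lie in $Y\supseteq B$, then $t$ and its null arguments are supported by $Y$.

*Proof:* In (a), all joined values of the tree lie in $Y$. The tree contains a node that creates any given null entry $f(\bar t)$ of $A$, and this node has the child $T_f(\bar t)$. Apply Lemma 2(b) to the whole tree and to this subtree. For (b), write $t=f(\bar t)$ and apply (a) to $T_f(\bar t)$. ∎

Derivations inspect their goal entries only one level deep, so they are preserved by the following maps.

**Definition 4.** Let $Y\supseteq B$ be a set of ground terms. A *morphism on $Y$* is a map $h$ from $Y$ to terms, possibly with variables, that is the identity on $B$ and preserves roots. In addition, whenever the $i$-th argument $t_i$ of $t\in Y$ belongs to $Y$, the $i$-th argument of $h(t)$ must be $h(t_i)$. ∎

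**Lemma 3.** Let $h$ be a morphism on $Y$, and let $\delta$ be a derivation for $g$ with $\mathit{ent}(g)\subseteq Y$. Applying $h$ to the entries of all goals gives a derivation $h(\delta)$ for $h(g)$. In particular, for an atom $A$ over $Y$, if $A\in\mathit{Der}(A)$ then $h(A)\in\mathit{Der}(h(A))$.

*Proof:* The entries of a goal in (D1) are constants, which $h$ fixes. Step (D2) is preserved by Definition 4, and (D3) imposes no condition. In (D4), use $h\circ\alpha$. ∎

Similarly, applying a substitution to a derivation gives a derivation, whose result is the corresponding instance of the original result.

## 4. A Chase that Respects Inequalities

The chase of [2] discards an atom when a homomorphic copy of it is present. FO queries can detect this, as in Example 1.1, where one trip must be distinguished from two. We discard an atom only when enough alternatives are present to satisfy any small set of inequalities that it satisfies.

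### 4.1. The Pruned Chase

An *inequality* is a condition on an atom of the form $[i]\ne[j]$ or $[i]\ne t$. Here $[i]$ denotes the $i$-th entry and $t$ is any ground term. For a ground goal $g$, a set $R\subseteq\mathit{Der}(g)$ *$K$-represents* $\mathit{Der}(g)$ if every set of at most $K$ inequalities satisfied by some atom of $\mathit{Der}(g)$ is satisfied by some atom of $R$.

**Definition 5.** The *pruned chase* takes a finite set $V\subseteq U$ and an integer $K\ge1$. It maintains a list $R(g)$, initially empty, for every goal with $\mathit{ent}(g)\subseteq B\cup V$.

In each pass it applies (D1)–(D4) in all possible ways, in a fixed order, taking the results of children from the lists. Each result $A$ for $g$ is *offered* to $R(g)$. Let $n$ be the arity of $A$. The atom is rejected if, for some $I\subseteq\{1,\dots,n\}$, the list already has $(K+1)^{n-|I|}$ atoms that agree with $A$ on $I$ and have the same equalities among their entries as $A$. Otherwise it is appended. The procedure stops after a pass that appends nothing. ∎

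**Lemma 4.** The pruned chase takes time polynomial in $K$ and the sizes of $D$, $B$ and $V$. Each final list $R(g)$ has $O((K+1)^r)$ atoms and $K$-represents $\mathit{Der}(g)$.

*Proof:* By construction, for every $I$, at most $(K+1)^{n-|I|}$ atoms of a list have a given equality pattern and given entries on $I$. Taking $I=\emptyset$ bounds the size of the list. There are polynomially many goals, and each appended atom creates at most one new term. The time bound follows.

Let $\Gamma$ be a set of at most $K$ inequalities. We first show that if an offered atom $A$ satisfies $\Gamma$, then so does a listed atom. Suppose $A$ is rejected because of $I$. The $(K+1)^{n-|I|}$ atoms responsible satisfy all inequalities $[i]\ne[j]$ of $\Gamma$, and all its inequalities $[i]\ne t$ with $i\in I$. Each remaining inequality is violated by at most $(K+1)^{n-|I|-1}$ of them. Hence one of them satisfies $\Gamma$.

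Now let the result of a derivation satisfy $\Gamma$. By induction on the derivation, we find an offered atom that satisfies $\Gamma$. Results of leaves are offered themselves.

In (D3), the last entry always differs from the other entries. An inequality between the last entry and a ground term $t$ either always holds, or $t$ has root $f$. In the latter case it follows from an inequality $[j]\ne t_j$ that the child's result satisfies. So it suffices to preserve at most $K$ inequalities on the child, and the induction hypothesis provides a listed atom that does so.

In (D4), replace the results of the children by listed atoms, one child at a time. With the other children fixed, each member of $\Gamma$ either does not depend on the current child or is an inequality on its result. So the induction hypothesis applies. In both cases the resulting atom is offered in the last pass. ∎

In particular, for an atom $A$ over values we can test $A\in\mathit{Der}(A)$ in polynomial time, taking $V=\mathit{ent}(A)$. When $B$ is a base, this decides $A\in M$, by Corollary 1 and Lemma 2(a). Using (1) on the subterms of a ground term $t$, from the bottom up, we can then also decide $t\in U$.

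### 4.2. Replacing a Null

The next lemma replaces a null $v$ by a representative and rebuilds the terms that depend on it. The difficulty is to keep the rebuilt terms distinct. An equation between them could express a complicated relation among the arguments of $v$, which the inequalities of Section 4.1 could not exclude. We avoid this by making every newly built term that depends on those arguments contain $v$ itself.

**Lemma 5.** Let $B\subseteq X\subsetneq Y$ be finite sets of ground terms such that:

1. no member of $Y\setminus X$ is an argument of a member of $X$;
2. each member of $Y\setminus X$ is either a null supported by $Y$, or a term outside $U$ with all its arguments in $Y$.

Let $v$ have least size in $Y\setminus X$, and suppose $v\in U$. Let $R$ be a set that $|Y|^2$-represents $\mathit{Der}(\gamma_Y(v))$.

Then there is an injective morphism $h$ from $Y$ to ground terms that is the identity on $X$, maps every null in $Y\setminus X$ to a null supported by $h(Y)$, and maps $v$ to a null whose birth atom is in $R$.

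*Proof:* Let $v=f(v_1,\dots,v_n)$. By minimality, the arguments of $v$ that lie in $Y$ lie in $X$. Put $\hat v=f(s_1,\dots,s_n)$, where $s_i=v_i$ if $v_i\in Y$, and $s_i$ is a new variable $z_i$ otherwise. Let $\theta_0$ map each $z_i$ to $v_i$.

**Step 1: a morphism with variables.** Let $\hat h$ be the identity on $X$, and set $\hat h(v)=\hat v$. Treat the remaining terms $t=f'(\bar t)$ of $Y$ in order of size. By condition 1 and this order, the arguments in $Y$ of each term are treated no later than the term itself.

- If $t\notin U$, put $\hat h(t)=f'(\hat h(\bar t))$.
- If $t\in U$, fix a derivation $\delta_t$ for $\gamma_Y(t)$ whose result is the birth atom of $t$. By Lemma 3, $\hat h(\delta_t)$ is a derivation for $\hat h(\gamma_Y(t))$. Let $\hat h(t)$ be the last entry of its result.

In both cases $\hat h$ remains a morphism. In the second, this is because a result matches its goal. Moreover, $\hat h(t)\theta_0=t$ by induction. In the second case, $\theta_0$ turns $\hat h(\delta_t)$ back into $\delta_t$.

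**Step 2: the shape of the images.** Call a term *anchored* if each of its subterms is ground, is a variable, or contains $\hat v$. We claim that every $\hat h(t)$ is anchored. This is clear for $t\in X\cup\{v\}$.

An image under a morphism is never a variable. By induction, each earlier image is therefore ground or contains $\hat v$. This settles the case $t\notin U$.

For $t\in U$, we show by induction on $\hat h(\delta_t)$ that all entries of results are anchored. Only (D3) builds a new term. If its goal is ground, then so is the whole derivation below it, and so is the new term. Otherwise some entry of the goal contains $\hat v$, and this entry is an argument of the new term.

**Step 3: one inequality for each pair.** Let $t\neq t'$ be in $Y$. The terms $\hat h(t)$ and $\hat h(t')$ differ under $\theta_0$. Descend through both in parallel, always choosing corresponding arguments that differ under $\theta_0$.

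If we meet different roots, the two terms differ under every substitution. Otherwise we reach a variable $z_i$ on one side and an anchored term $s$ on the other. There are three cases.

- If $s$ is a variable $z_j$, record $[i]\ne[j]$.
- If $s$ is ground, record $[i]\ne s$.
- If $s$ contains $\hat v$, then it properly contains $z_i$. The two differ under every substitution, and we record nothing.

We record at most $|Y|^2$ inequalities, and the birth atom of $v$ satisfies them all. Hence some atom of $R$ satisfies them all. As it matches $\gamma_Y(v)$, it equals $G_f(\bar s,\hat v)\theta$ for a ground substitution $\theta$.

**Step 4: instantiation.** Put $h(t)=\hat h(t)\theta$. This is a morphism, and it is injective by Step 3. The birth atom of $h(v)$ is in $R$, so $h(v)\in U$.

For any other null $t\in Y\setminus X$, the derivation $\hat h(\delta_t)\theta$ is a derivation for $h(\gamma_Y(t))$, and the last entry of its result is $h(t)$. The arguments of $t$ are values, so by induction the entries of this goal are values. Thus $h(t)\in U$ by Lemma 2(a). Finally, Lemma 2(c), applied to the child of the root, shows that $h(t)$ is supported by $h(Y)$. The same argument applies to $h(v)$. ∎

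### 4.3. Computing a Base

The selection function provides positions, whereas a base consists of values. We can find these values as follows.

**Proposition 1.** Given $\mathcal P\cup D\in\mathit{sch}(\mathcal S)$ and the selected positions, the base $F$ can be computed in time polynomial in $|D|+|F|$.

*Proof:* Start with $B$ equal to the set of constants, and proceed in rounds. In a round, put $K=(|B|+r)^2$ and $X_0=B$. For $i<r$, let $X_{i+1}$ consist of $X_i$, the arguments of its members, and all entries in the lists of the pruned chase for $V=X_i$.

Then find all atoms $A$ over $X_r$ with $A\in\mathit{Der}(A)$, and add to $B$ their entries in selected positions. Stop when a round adds nothing.

By Lemma 2(a), $B\subseteq F$ throughout. There are at most $|F|+1$ rounds. The number of new terms created in a round is polynomial in $|B|$, whatever the size of the terms already stored. This gives the time bound.

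It remains to show that a round adds a value if $B\ne F$. Take the atom $A$ of Lemma 1(b), and put $X=B$ and $Y=B\cup\mathit{ent}(A)$. By Corollary 1(a), the following invariant holds for $i=0$:

- $A\in\mathit{Der}(A)$, and $A$ has an entry outside $B$ in a selected position;
- $B\subseteq X\subseteq Y\cap X_i$, and $|Y\setminus X|\le r-i$;
- every member of $Y\setminus X$ is a null supported by $Y$.

Suppose $X\neq Y$. If some member of $Y\setminus X$ is an argument of a member of $X$, add it to $X$. Otherwise apply Lemma 5, with $R$ the list for $\gamma_Y(v)$ computed from $X_i$. Replace $A$ and $Y$ by $h(A)$ and $h(Y)$, and add $h(v)$ to $X$.

In both cases the invariant holds for $i+1$. In the second case we use Lemma 3, and the fact that an injective map fixing $B$ sends no other term into $B$. After at most $r$ steps $X=Y$, so $A$ is an atom over $X_r$ and the round adds a value. ∎

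## 5. First-Order Query Answering for Selection-Based Sticky Classes

In this section $B$ is a base. We show that the truth of a formula depends on polynomially many terms computed from its free variables. We then show that a quantified variable can be restricted to polynomially many such terms.

### 5.1. Expressions and Diagrams

For a ground term $t$ and $1\le i\le r$, let $t.i$ be the $i$-th argument of $t$, or $t$ itself if there is none. By iteration we obtain $t.u$ for words $u$ over $\{1,\dots,r\}$.

A *selector* has the form $x.u$, with $x$ a variable, and its *length* is $|u|$. An *expression* is a term built from selectors and constants with the function symbols. At a tuple $\bar a$ of values, an expression $e(\bar x)$ evaluates to a ground term $e(\bar a)$, which need not be a value. Selectors always evaluate to values.

An expression has *reach at most $d$* if both of the following hold:

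- its selectors have length at most $d$;
- every selector occurring in a subexpression $e'$ has an occurrence at depth at most $d$ in $e'$.

An expression of small reach can be very deep, but the values of its selectors can be recovered near its root.

For an expression $e$, we write $e.u$ for the expression that computes $e(\bar a).u$. It is either a subexpression of $e$ or a selector, and its reach exceeds that of $e$ by at most $|u|$. Replacing selectors in an expression of reach at most $d$ by expressions of reach at most $d'$ gives reach at most $d+d'$. Substituting an expression $w$ for a variable $y$ means replacing each $y.u$ by $w.u$.

**Definition 6.** A *frame of reach $d\ge1$* in the variables $\bar x$ is a finite set $E$ of expressions of reach at most $d$. It must be closed under subexpressions, and contain $B$ and all selectors on $\bar x$ of length at most $d$.

The *$E$-diagram* of a tuple $\bar a$ of values records the root of each $e(\bar a)$, for $e\in E$, and which of these terms are equal. The frame *determines* a formula if any two tuples with the same $E$-diagram agree on it. ∎

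Every finite set of expressions extends to a frame, by adding $B$, subexpressions and selectors.

**Lemma 6.** Let $\bar a$ and $\bar a'$ have the same $E$-diagram.

(a) Suppose $E$ contains $e_1,\dots,e_n$ and all $e_i.j$, and that all $e_i(\bar a)$ and $e_i(\bar a')$ are values. Then $P(\bar e(\bar a))\in M$ if and only if $P(\bar e(\bar a'))\in M$, for every $n$-ary predicate $P$.

(b) Suppose $E$ contains $e$, and all $e'.j$ for subexpressions $e'$ of $e$. Then $e(\bar a)\in U$ if and only if $e(\bar a')\in U$.

*Proof:* For (a), consider the map that fixes $B$ and sends $e_i(\bar a)$ to $e_i(\bar a')$. Since the diagrams agree, it is well defined and is a morphism on $B\cup\{e_1(\bar a),\dots,e_n(\bar a)\}$. Corollary 1(a), Lemma 3 and Lemma 2(a) give one implication. The other is symmetric.

For (b), use induction on $e$. Selectors and constants always evaluate to values. The term $f(\bar e(\bar a))$ is a value exactly when all $e_i(\bar a)$ are values and $T_f(\bar e(\bar a))\in M$. So the induction hypothesis and (a) apply. ∎

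### 5.2. Eliminating a Quantifier

The pruned chase finds representatives for given values in a goal. We need one set of expressions that provides them for all values at once. We obtain it by a case distinction on the parameters, in the spirit of comprehensive Gröbner bases [19].

**Lemma 7.** Given $K$, one can compute a set $O_K$ of expressions in $x_1,\dots,x_r$, of reach at most 2, in time polynomial in $K$ and the sizes of $D$ and $B$, with the following property.

Let $g=G_f(\bar g,\star)$ be a goal with $\mathit{ent}(g)\subseteq U$, and let $a_1,\dots,a_k$ enumerate $\mathit{ent}(g)\setminus B$. Consider the atoms of $\mathit{Der}(g)$ whose last entry is $o(a_1,\dots,a_k)$ for some $o(x_1,\dots,x_k)\in O_K$. These atoms $K$-represent $\mathit{Der}(g)$.

*Proof:* There are constantly many choices of $k\le r$ and of roots $f_1,\dots,f_k$ for the nulls $a_i$. Fix one. Put $p_i=f_i(z_{i1},\dots,z_{in_i})$, using a set $Z$ of at most $r^2$ distinct variables.

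For a substitution $\mu$ on $Z$, let $\mathit{Run}(\mu)$ be the pruned chase for $V=\{p_1,\dots,p_k\}$, with two conventions. Whenever it compares terms $s$ and $s'$, it treats them as equal if $s\mu=s'\mu$. Each result is written as its goal with the placeholders filled in, without applying $\mu$.

The run depends on $\mu$ only through the outcomes of these comparisons. Its length and the size of its stored terms are polynomially bounded, independently of $\mu$. If $\theta$ is ground and $p_i\theta=a_i$, then $\mathit{Run}(\theta)$, instantiated by $\theta$, is a pruned chase for $\{a_1,\dots,a_k\}$.

We build a tree of substitutions, with the identity at its root. For each comparison $(s,s')$ that fails in $\mathit{Run}(\mu)$, and for which $s\mu$ and $s'\mu$ are unifiable, the node $\mu$ has a child $\mu\nu$. Here $\nu$ is an idempotent most general unifier of $s\mu$ and $s'\mu$.

Each edge eliminates a variable, so the tree has depth at most $r^2$. Each node has polynomially many children, and is described by at most $r^2$ equations of polynomial size. Unification on shared terms takes polynomial time [16]. So the tree and all its runs can be computed in polynomial time.

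Given a ground $\theta$, choose a deepest node $\mu$ of which $\theta$ is an instance. Every comparison that succeeds under $\mu$ succeeds under $\theta$. If a comparison failed in $\mathit{Run}(\mu)$ but succeeded under $\theta$, then $\theta$ would be an instance of a child of $\mu$. Therefore $\mathit{Run}(\theta)=\mathit{Run}(\mu)$.

Let $O_K$ consist of the entries of all listed atoms in all these runs, for all choices of roots, with each $z_{ij}$ renamed to $x_i.j$. Representation follows from Lemma 4.

For the reach, note that an atom listed for a goal contains only variables of that goal. This follows by induction on (D1)–(D4). Steps (D1), (D2) and (D4) only copy terms or take arguments. A term built by (D3) has every $p_i$ in its goal as an argument. So each of its variables has an occurrence at depth 2. ∎

We can now construct the test terms.

**Lemma 8.** Let $E$ be a frame of reach $d$ in $(\bar x,y)$. One can compute a finite set $W$ of expressions in $\bar x$ with the following property. For all values $\bar a$ and $c$, there is $w\in W$ such that $w(\bar a)\in U$, and $(\bar a,w(\bar a))$ has the same $E$-diagram as $(\bar a,c)$.

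The reach of $W$ is bounded in terms of $d$ and $r$. For fixed $d$, the time is polynomial in the sizes of $D$ and $E$.

*Proof:* Let $m$ be the number of selectors on $y$ in $E$, which depends only on $d$ and $r$. Put $K=|E|^2$ and $W_0=\emptyset$.

Given $W_i$, let $W_i'$ consist of $W_i$ and all expressions obtained from members of $E$ by replacing each selector on $y$ by some member of $W_i$. In particular, $W_i'$ contains the members of $E$ that have no such selector. Define

$$W_{i+1}=\{e.u: e\in W_i',\ |u|\le d+1\}\ \cup\ \{o(e_1,\dots,e_r): o\in O_K,\ e_1,\dots,e_r\in W_i'\},$$

and let $W=W_m$. The sets $W_i$ increase with $i$. The bounds on reach and time follow because $m$ is constant.

Fix $\bar a$ and $c$. We modify $c$ in rounds, keeping it in $U$ and keeping the $E$-diagram of $(\bar a,c)$ unchanged. After $i$ rounds, $i$ of the selectors on $y$ are declared *solved*, and each solved selector evaluates to a member of $W_i(\bar a)$. After $m$ rounds $y$ itself is solved, which proves the lemma.

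Consider round $i+1$. Let $Y$ be the set of terms $e(\bar a,c)$ with $e\in E$. Let $X\subseteq Y$ be the set obtained from those $e$ that contain no unsolved selector on $y$. Then $B\subseteq X\subseteq W_i'(\bar a)$.

**Case 1.** Some unsolved selector evaluates to $t.u$, with $t\in X$ and $|u|\le d+1$. This term lies in $W_{i+1}(\bar a)$. Declare the selector solved and leave $c$ unchanged.

**Case 2.** There is no such selector. In particular, no unsolved selector evaluates into $X$, and $c\notin X$. We check the hypotheses of Lemma 5.

Each $t\in Y\setminus X$ comes from an expression containing an unsolved selector. By the bound on reach, that selector evaluates to $t.u$ for some $|u|\le d$. If $t$ were an argument of a member of $X$, we would be in Case 1. This gives condition 1. It also shows that a smallest $v\in Y\setminus X$ is itself the value of an unsolved selector, so $v\in U$.

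For condition 2, let $t\in Y\setminus X$. Suppose $t$ comes from an expression that is not a selector, or from a selector of length less than $d$. Then all its arguments are in $Y$. If $t\in U$, it is supported by $Y$, by Corollary 1(b).

Otherwise $t=c.uj$ with $|u|=d-1$ and $t\neq c.u$. So $t$ is an argument of the null $c.u$, all of whose arguments are in $Y$. Again Corollary 1(b) shows that $t$ is supported by $Y$.

The entries of $\gamma_Y(v)$ lie in $X\cap U$. Apply Lemma 5 with the representing set given by Lemma 7, and let $c'=h(c)$. Then $c'\in U$ and $h(v)\in W_{i+1}(\bar a)$. Moreover,

$$e(\bar a,c')=h(e(\bar a,c))\qquad\text{for all }e\in E.$$

For constants and selectors on $\bar x$, this holds because $h$ fixes $X$. For selectors on $y$ it follows by induction on their length, and for the other expressions by induction on their structure, using Definition 4.

Since $h$ is injective and preserves roots, the diagram is unchanged. Solved selectors keep their values, which lie in $X$. An unsolved selector that evaluated to $v$ now evaluates to $h(v)$. Declare it solved and replace $c$ by $c'$. ∎

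### 5.3. The Algorithm and Its Correctness

We write queries using $\neg$, $\wedge$ and $\exists$, with bound variables renamed apart. Each subformula is regarded as a formula in the variables whose scope contains it. The algorithm assumes that its input program belongs to $\mathit{sch}(\mathcal S)$, and does not test this.

**Algorithm 1.** *Input:* $\mathcal P\cup D\in\mathit{sch}(\mathcal S)$, the selected positions, and an FO query $\mathcal Q$.

1. Compute the base $B=F$ by Proposition 1.
2. From the innermost subformulas outwards, compute a frame $E_\varphi$ for each subformula $\varphi$.
   - For an atom or an equality, take any frame of reach 1, say the smallest.
   - For $\neg\psi$, take $E_\psi$. For $\psi\wedge\chi$, extend $E_\psi\cup E_\chi$ to a frame.
   - For $\varphi=\exists y\,\psi$, compute $W_\varphi$ from $E_\psi$ by Lemma 8. Collect the results of substituting each $w\in W_\varphi$ for $y$ in each $e\in E_\psi$. Add all $e'.j$ for subexpressions $e'$ of members of $W_\varphi$, and extend to a frame.
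3. Evaluate $\mathcal Q$ recursively at every tuple of constants. For $\varphi=\exists y\,\psi$ at $\bar a$, let $y$ range only over $W_\varphi(\bar a)\cap U$. Test atoms and membership in $U$ as described after Lemma 4.

**Theorem 5.1.** Fix the Skolem or the oblivious chase. For $\mathcal P\cup D\in\mathit{sch}(\mathcal S)$ and any FO query $\mathcal Q$, Algorithm 1 returns the answers to $\mathcal Q$ on $\mathit{chase}(\mathcal P,D)$. For fixed $\mathcal P$ and $\mathcal Q$, its running time is polynomial in $|D|+s$, where $s$ is the number of values in selected positions. Consequently, for programs in $\mathit{sch}(\mathcal S)$:

(a) If $\mathcal S$ is computable, then FO query answering on the chase is decidable.

(b) If $\mathcal S(\mathcal P\cup D)$ is computable in time polynomial in $|D|$, and $s$ is polynomially bounded in $|D|$, then FO query answering on the chase is in PTIME in data complexity.

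(c) The hypotheses of (b) hold for every syntactic $\mathcal S$. For the Skolem chase, this includes $\mathcal S^\bot$, $\mathcal S^{\mathit{rank}}$ and $\mathcal S^\exists$, and therefore covers all sticky, WS and JWS programs.

*Proof:* We show by induction that $E_\varphi$ determines $\varphi$. For atoms this is Lemma 6(a). Equalities and Boolean connectives are immediate.

Let $\varphi=\exists y\,\psi$. Since $E_\psi$ determines $\psi$, Lemma 8 gives, for every tuple $\bar a$ of values,

$$M\models\varphi(\bar a)\iff\text{there is }w\in W_\varphi\text{ with }w(\bar a)\in U\text{ and }M\models\psi(\bar a,w(\bar a)).\tag{2}$$

Suppose $\bar a$ and $\bar a'$ have the same $E_\varphi$-diagram, and let $w\in W_\varphi$. By Lemma 6(b), $w(\bar a)\in U$ if and only if $w(\bar a')\in U$. When both are values, $(\bar a,w(\bar a))$ and $(\bar a',w(\bar a'))$ have the same $E_\psi$-diagram, by the construction of $E_\varphi$. Hence the right side of (2) has the same truth value at $\bar a$ and $\bar a'$. This completes the induction. Equivalence (2) also proves that Step 3 is correct.

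Now fix $\mathcal P$ and $\mathcal Q$. Step 1 takes time polynomial in $|D|+s$. By induction on subformulas, the reach of every frame is bounded independently of $D$. So Step 2 consists of constantly many polynomial-time constructions.

In Step 3 the recursion has constant depth and polynomial branching. Evaluating a set $W_\varphi$ adds only polynomially many nodes to the shared representation of the current values. Each membership test takes polynomial time. This proves the time bound, and with it (a) and (b).

For (c), the selected positions do not depend on $D$. To bound $s$, we use Marnette's critical instance [12]. Let $D^*$ contain all facts over the predicates of $\mathcal P$ that can be formed from the constants of $\mathcal P$ and one new constant $*$.

Send every other constant of $D$ to $*$, and extend this map to terms. By induction on chase steps, it maps $\mathit{chase}(\mathcal P,D)$ into $\mathit{chase}(\mathcal P,D^*)$. It also preserves the number of symbols in a term.

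Since $\mathcal S$ is syntactic, the selected positions receive finitely many values in $\mathit{chase}(\mathcal P,D^*)$. Let $\ell$ bound their number of symbols. The same $\ell$ then works for every $D$, so $s=O((|D|+1)^\ell)$. ∎

For CQs, Theorem 5.1 gives the three conclusions of [2, Theorem 4.1], for the chase variants considered here. The PTIME bound for WS and JWS is tight, since these classes contain Datalog. We note two further consequences.

**Corollary 2.**

(a) For each program that belongs to $\mathit{sch}(\mathcal S)$ for some selection function, computable or not, the FO theory of its chase is decidable.

(b) Fix a JWS program $\mathcal P$ and a finite set $\Sigma$ of arbitrary tuple-generating dependencies, equality-generating dependencies and negative constraints. One can test in time polynomial in $|D|$ whether the Skolem chase of $\mathcal P\cup D$ satisfies $\Sigma$. If it does, adding $\Sigma$ changes the certain answers to no CQ.

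*Proof:* For (a), the finite set of selected positions of the given program can be built into Algorithm 1. For (b), the members of $\Sigma$ are FO sentences. If the chase satisfies them, it is also a universal model of $\mathcal P\cup\Sigma\cup D$. ∎

## 6. Limits of the Result

The following bounds hold for fixed sticky programs without any join variable. Part (b) is close in spirit to the undecidability result of [15] for an extension of path queries.

**Proposition 2.**

(a) There is a sticky program whose Skolem chase has an FO theory that cannot be decided in elementary time.

(b) Evaluating monadic Datalog queries on that same chase is undecidable.

(c) There is a sticky program with a fair restricted chase sequence whose result has an undecidable FO theory.

*Proof:* For (a) and (b), take $D=\{N(a)\}$ and the rules

$$N(x),N(y)\to\exists z\,C(x,y,z),\qquad C(x,y,z)\to N(z).$$

The values are all terms over $a$ and a binary symbol $f$, and $C$ is the graph of $f$. The FO theory of this term algebra is not elementary [8, 17]. This proves (a).

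For (b), encode numbers by $t_0=a$ and $t_{n+1}=f(t_n,a)$. Encode a configuration $(q,m,n)$ of a two-counter machine by the unary atom $A_q(f(t_m,t_n))$. The initial configuration is produced by $C(a,a,u)\to A_{q_0}(u)$. Incrementing the first counter is expressed by

$$A_q(u),\ C(x,y,u),\ C(x,a,x'),\ C(x',y,u')\to A_{q'}(u').$$

For a decrement, use $C(x',a,x)$ as the third atom. For a zero test, use $A_q(u),C(a,y,u)\to A_{q'}(u)$. The second counter is treated symmetrically. The machine halts exactly when the predicate of its halting state is non-empty.

For (c), recall that the restricted chase applies a rule only if its head is not already satisfied. Take $D=\{S(a_0,a_1)\}$ and the rules

$$S(x,y)\to\exists z\,S(y,z),\qquad S(x,y)\to\exists z\,R(x,z),\qquad S(x,y)\to R(x,x).$$

The first rule produces a chain $a_0,a_1,a_2,\dots$. Let $J\subseteq\mathbb N$ be undecidable. At stage $n$, apply the first rule to $S(a_n,a_{n+1})$. If $n\in J$, apply the second rule and then the third. If $n\notin J$, apply only the third, which blocks the second.

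This sequence is fair. The statement "$a_n$ has an $R$-successor other than itself" is an FO sentence computable from $n$, and it holds exactly when $n\in J$. ∎

## 7. Conclusions and Future Research

The conditions that make CQ answering decidable or tractable for $\mathit{sch}(\mathcal S)$ do the same for full first-order logic on the Skolem and oblivious chase. Although no finite portion of the chase need have the same theory, each quantifier can be restricted to finitely many terms computed from the preceding variables. For fixed JWS programs and fixed queries, polynomially many terms suffice on the Skolem chase.

The following questions remain open.

1. Can counting quantifiers, or the quantifier "there are infinitely many", be added? The latter would allow all finite positions of a program in $\mathit{sch}(\mathcal S)$ to be computed from the selected ones.
2. The degree of our polynomial grows quickly with the query. How small can it be made for a fixed number of quantifier alternations?
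3. Does decidability extend to the restricted chase under a natural fixed strategy, or to the core semantics for negation of [5]?
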